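# Splitting a polynomial into well-conditioned factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p$ be a square-free complex polynomial of degree $d$, and let $1\le m\le d$. We show that $p$ is a product of $m$ complex polynomials of degrees $n\in\{\lfloor d/m\rfloor,\lceil d/m\rceil\}$ such that the condition number of each root in its factor is at most $O(n^{7/2})$ times the $m$-th root of its condition number in $p$. One factorization works for both the hyperbolic and the elliptic condition numbers, and the exponent $1/m$ is optimal.

For the elliptic condition number $\kappa_e$, more is true: $p$ is a product of $O(1+\log\kappa_e)$ polynomials whose condition numbers have the smallest possible order, $\sqrt n$ in degree $n$. This number of factors is optimal in the worst case. For an elliptic random polynomial with complex Gaussian coefficients, $O(\sqrt{\log d})$ such factors suffice with high probability.

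## 1 Introduction

The cost of finding the roots of a polynomial depends on their sensitivity to its coefficients. Moroz [9] considers two measures of this sensitivity, the hyperbolic and the elliptic condition numbers. Given a bound $\kappa$ on one of them, he finds the roots with a number of bit operations quasi-linear in $d\log^2\kappa$, later improved in the hyperbolic case in [10]. His method rests on a local fact: on each disk of a suitable covering, $p$ is close to a polynomial of degree $O(\log(d\kappa))$.

We ask whether this fact has a global, exact counterpart. Is a polynomial of condition number $\kappa$ a product of about $\log\kappa$ polynomials that are as well conditioned as possible? More generally, what happens to the condition number when the roots are shared among $m$ factors in the best way?

A careless choice of factors is very costly. The polynomial $x^d-1$ has hyperbolic condition number $2$, but the factor formed by its roots in the right half-plane has a condition number exponential in $d$. Accordingly, inequalities valid for all factorizations, such as Bombieri's [2], lose a factor exponential in $d$.

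Polynomials with a very small elliptic condition number are also hard to produce. Shub and Smale [13] asked for an explicit family with $\kappa_e\le d$. Beltrán, Etayo, Marzo and Ortega-Cerdà [4] proved that $\kappa_e\ge c\sqrt d$ always holds, and constructed polynomials with $\kappa_e=O(\sqrt d)$. Their construction, like the related approximations of subharmonic functions [5], is free to place the roots. In our problem the roots are given.

The closest results on given roots come from function theory. Yulmukhametov [15, 16] splits entire functions into two factors of nearly equal modulus, with an unbounded error and outside exceptional disks. For condition numbers we need estimates at the roots themselves, and for optimal ones we need a bounded error. McDonald and Sundberg [8] show that a Blaschke product whose zeros define a Carleson measure is a finite product of interpolating ones. This is similar in spirit, as is the solution of the Feichtinger conjecture [6]. In those results each piece satisfies a one-sided separation condition, whereas the roots of each of our optimal factors must also be spread evenly over the whole sphere. We know of no earlier bound on the condition numbers of well-chosen factors.

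### Contribution

We use the condition numbers of [9], evaluated at the roots.

**Definition 1.** Let $p(x)=\sum_{k=0}^d a_kx^k=\sum_{k=0}^d\sqrt{\binom dk}\,b_kx^k$, and let $\zeta$ be a simple root of $p$. The *hyperbolic* and *elliptic condition numbers* of $\zeta$ are
$$\kappa_h(p,\zeta)=\frac{d\,\|a\|_1}{|p'(\zeta)|}\quad(|\zeta|\le1),\qquad \kappa_e(p,\zeta)=\frac{\sqrt d\,\|b\|_2\,(1+|\zeta|^2)^{d/2-1}}{|p'(\zeta)|}.$$
For $|\zeta|>1$ we set $\kappa_h(p,\zeta)=\kappa_h(x^dp(1/x),1/\zeta)$. The maxima over all roots are $\kappa_h(p)$ and $\kappa_e(p)$.

These maxima are bounded by the complex condition numbers that [9] attaches to $p$ and its reverse. Moreover, $\kappa_e$ is the normalized condition number of Shub and Smale. All factors below have complex coefficients.

**Theorem 1.** *Let $p$ be square-free of degree $d$, and let $1\le m\le d$. Then $p$ is a product of $m$ polynomials, with degrees differing by at most one, such that every factor $q$, of degree $n$, and every root $\zeta$ of $q$ satisfy*
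$$\kappa_h(q,\zeta)\le1100\,n^{7/2}\,\kappa_h(p,\zeta)^{1/m},\qquad \kappa_e(q,\zeta)\le32\,n^{3}\,\kappa_e(p,\zeta)^{1/m}.$$
*The exponent $1/m$ cannot be lowered, even if the loss is allowed to be any function of $d$.*

Because of the loss $n^3$, Theorem 1 does not give optimal factors. To state a result that does, let $\delta$ be the chordal distance on the Riemann sphere, normalized to have diameter $1$.

**Definition 2.** For $p$ of degree $d\geq 1$ with set of roots $X$, let $F(z)=|p(z)|(1+|z|^2)^{-d/2}$.

- For $K\ge1$, $p$ is *$K$-regular* if $F(z)\ge K^{-1}\|F\|_\infty\min\bigl(1,\sqrt d\,\delta(z,X)\bigr)$ for all $z$.
- $\Lambda(p)$ is the least $\Lambda\ge1$ such that every closed spherical cap of radius $\sqrt{\Lambda/d}$ contains a point where $F\ge e^{-\Lambda}\|F\|_\infty$.

A $K$-regular polynomial of degree $n$ has $\kappa_e\le K\sqrt{n+1}$, which is optimal up to a constant.

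**Theorem 2.** *There are absolute constants $K_0$ and $C$ with the following property. Every polynomial $p$ of degree $d\ge1$ is a product of at most $C\Lambda(p)$ polynomials that are $K_0$-regular and whose degrees differ by at most one. If $p$ is square-free, then $\Lambda(p)\le21\max(1,\log\kappa_e(p))$.*

*Conversely, a factorization into $K$-regular polynomials whose degrees differ by at most one has at least $\Lambda(p)/(756\log(eK))$ factors.*

So $\Lambda(p)$ gives the least number of such factors, up to a constant, for every single polynomial. The last theorem treats the worst case and the typical case.

**Theorem 3.** *There are absolute constants $c,C>0$ such that:*

*(a) For all integers $N\ge1$ and $L\ge3$, there is a square-free $p$ of degree $d=NL$ with $\kappa_e(p)\le C^L\sqrt d$ and the following property. For $K\geq 1$, every factorization of $p$ into polynomials $q$ with $\kappa_e(q)\le K\sqrt{\deg q}$, of any degrees, has at least $cL/\log(2K)$ factors.*

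*(b) If the $b_k$ are independent standard complex Gaussian variables, then $c\sqrt{\log d}\le\Lambda(p)\le C\sqrt{\log d}$ with probability tending to $1$ as $d\to\infty$.*

For $L\ge\log N$, part (a) has $\log\kappa_e(p)=O(L)$. Hence the bound $O(\log\kappa_e)$ on the number of factors is sharp.

The idea behind Theorem 1 is to partition the roots so as to maximize
$$\Phi=\prod_{\text{classes }A}\ \prod_{\{x,y\}\subset A}\delta(x,y).$$
As in Fekete's classical argument, extremality bounds the coefficients of a Lagrange interpolation formula. Here the formula expresses one factor in terms of another. A local maximum is enough, and Algorithm 1 finds one.

> **Algorithm 1: exchange of roots**
>
> *Input:* the $d$ distinct roots of $p$, and an integer $m\le d$.
>
> *A. Initialization.* Partition the roots into $m$ classes whose sizes differ by at most one.
>
> *B. Exchange.* While exchanging two roots from different classes multiplies $\Phi$ by more than $2$, exchange them.
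>
> *C. Output.* Return the $m$ polynomials whose sets of roots are the classes.

Let $\delta_{\min}$ be the least distance between two roots. Since $\delta_{\min}^{d^2/(2m)}\le\Phi\le1$, Step B makes at most $\frac{d^2}{2m}\log_2(1/\delta_{\min})$ exchanges.

For Theorem 2, we colour the roots so that every colour receives its share of the logarithmic potential with a *bounded* error. We use the rounding method of Beck and Fiala [3], with weights that make the errors at the different scales summable.

Section 2 contains the analysis of Algorithm 1. Section 3 treats the hyperbolic case and Section 4 the elliptic case. Section 5 lists open questions.

## 2 Preliminaries

### 2.1 Notations

We identify polynomials with binary forms, and represent the points of the Riemann sphere $S$ by unit vectors of $\mathbb C^2$. Then $\delta(z,x)=|\ell_x(z)|$, where $\ell_x(z)=\det(z,x)$. With this distance, $S$ is a sphere of diameter $1$ in Euclidean space $\mathbb R^3$. For the uniform probability measure $\sigma$, the closed cap $D(z,t)$ of radius $t\le1$ has measure $t^2$. The letters $c,C$ denote positive absolute constants that may change from line to line.

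For a multiset $X$ of $d$ points and $\zeta\in X$, let
$$F_X(z)=\prod_{x\in X}\delta(z,x),\qquad F_X'(\zeta)=\prod_{x\in X\setminus\{\zeta\}}\delta(\zeta,x),\qquad U_t(z)=\sum_{x\in X}\log\max(t,\delta(z,x)).$$
If $X$ is the multiset of roots of $p$, we scale $p$ so that $F=F_X$. The norm $\|p\|_W=\|b\|_2$ is invariant under rotations of $S$, and the following facts are standard [13, 4]:
$$\|p\|_W^2=(d+1)\int F^2d\sigma,\qquad \|F\|_\infty\le\|p\|_W\le\sqrt{d+1}\,\|F\|_\infty,\qquad \kappa_e(p,\zeta)=\frac{\sqrt d\,\|p\|_W}{F'(\zeta)}.\tag{1}$$

### 2.2 Averages on circles and caps

**Lemma 1.** *Let $|X|=d$, $z\in S$ and $0<t\le1/2$.*

*(a) The mean of $\log F$ on the circle $\partial D(z,t)$ lies between $U_t(z)-dt^2$ and $U_t(z)$.*

*(b) The mean of $\log F$ on $D(z,t)$ lies between $\log F(z)-dt^2$ and $U_t(z)$.*

*(c) If $\delta(z,X)\ge t$, the mean of $\log F$ on $\partial D(z,t)$ is at most $\log F(z)-dt^2/2$. This holds for all $t<1$.*

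*Proof.* Rotate $z$ to $0$. The circle becomes $|u|=t/\sqrt{1-t^2}$, and on it the mean of $\log|u-x|$ is $\log\max(|u|,|x|)$. So the mean of $\log\delta(\cdot,x)$ is
$$\log\max(t,\delta(z,x))+\tfrac12\log\bigl(1-\min(t,\delta(z,x))^2\bigr).$$
Summing over $x$ gives (a) and (c). Part (b) follows from (a), since $\log F(z)\le U_s(z)\le U_t(z)$ for $s\le t$. ∎

Let $h=\log\|F\|_\infty-\log F\ge0$, and let $H(z,t)$ be the mean of $h$ on $D(z,t)$. If $D(z,t)\subset D(w,s)$ and $s\le1/2$, then positivity and Lemma 1(b) give
$$H(z,t)\le(s/t)^2H(w,s)\le(s/t)^2\bigl(h(w)+ds^2\bigr).\tag{2}$$

### 2.3 Exchange of roots

**Lemma 2.** *Let $A\ne B$ be two classes at the end of Algorithm 1, and let $y\in A$. For all $z\notin B$,*
$$\frac{F_A(z)}{F_A'(y)}\le\frac{F_B(z)}{F_B(y)}\Bigl(1+2\sum_{x\in B}\frac1{\delta(z,x)}\Bigr).$$

*Proof.* Let $n=|A|$ and $k=|B|$. Put $s=\prod_{a\in A\setminus\{y\}}\ell_a$, $r=\prod_{x\in B}\ell_x$ and $r_x=r/\ell_x$. The left side equals $|s(z)|\,\delta(z,y)/|s(y)|$. Exchanging $y$ and $x\in B$ does not more than double $\Phi$, which means that
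$$\frac{|s(x)|}{|r_x(x)|}\le2\,\frac{|s(y)|}{|r_x(y)|}=2\,\delta(x,y)\,\frac{|s(y)|}{|r(y)|}.\tag{3}$$
Depending on the value of $n-k$, Lagrange interpolation gives
$$s=\sum_{x\in B}\frac{s(x)}{r_x(x)}\,r_x\quad(n=k),\qquad\quad s\ell_y=\sum_{x\in B}\frac{s(x)\ell_y(x)}{r_x(x)}\,r_x\quad(n=k-1),$$
$$s=\frac{s(y)}{r(y)}\,r+\sum_{x\in B}\frac{s(x)}{r_x(x)\ell_y(x)}\,r_x\ell_y\quad(n=k+1).$$
In each case we evaluate at $z$ and use (3), together with $|r_x(z)|=|r(z)|/\delta(z,x)$ and $\delta\le1$. ∎

The next lemma treats a whole family of norms at once. For a function $\varphi:S\to\mathbb R$, define
$$\kappa_\varphi(p,\zeta)=\frac{\max_zF(z)e^{-d\varphi(z)}}{F'(\zeta)e^{-d\varphi(\zeta)}},\qquad d=\deg p.$$

**Lemma 3.** *Let $q$ be a factor of degree $n$ returned by Algorithm 1, and let $y$ be a root of $q$. For every $\lambda$-Lipschitz function $\varphi$,*
$$\kappa_\varphi(q,y)\le22\,e^{2\lambda}\,n^2\,\kappa_\varphi(p,y)^{1/m}.$$

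*Proof.* Let $A$ be the class of $y$. Multiply the inequalities of Lemma 2 over all $B\ne A$, and multiply both sides by $F_A(z)/F'_A(y)$. This gives
$$\Bigl(\frac{F_A(z)}{F_A'(y)}\Bigr)^m\le\frac{F(z)}{F'(y)}\prod_{B\ne A}\Bigl(1+2\sum_{x\in B}\frac1{\delta(z,x)}\Bigr).$$
Let $z_0$ maximize $F_Ae^{-n\varphi}$, and let $t=1/(2n)$. We take logarithms and average over $z\in D(z_0,t)$.

- By Lemma 1(b), the mean of $\log F_A$ is at least $\log F_A(z_0)-1/4$.
- On the cap, $\log(F(z)/F'(y))\le\log\kappa_\varphi(p,y)+d(\varphi(z_0)-\varphi(y))+d\lambda t$.
- The mean of $1/\delta(\cdot,x)$ is largest when $x=z_0$, where it equals $2/t=4n$. By concavity of the logarithm, each $B$ contributes at most $\log(1+8n(n+1))\le\log(17n^2)$.

Dividing by $m$, we obtain
$$\log\kappa_\varphi(q,y)\le\frac{\log\kappa_\varphi(p,y)}m+\Bigl(\frac dm-n\Bigr)(\varphi(z_0)-\varphi(y))+\frac dm\lambda t+\frac14+\log(17n^2).$$
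Since $|d/m-n|<1$, the second and third terms are each at most $\lambda$. Finally $17e^{1/4}<22$. ∎

## 3 Hyperbolic case

### 3.1 Bound on the factors

Let $\varphi(z)=\log\max(\delta(z,0),\delta(z,\infty))$. The maximum is $1$-Lipschitz and at least $1/\sqrt2$, so $\varphi$ is $\sqrt2$-Lipschitz. Let $\|p\|_{\mathbb T}$ be the maximum of $|p|$ on the unit circle. For a root with $|\zeta|\le1$,
$$\kappa_\varphi(p,\zeta)=\frac{\|p\|_{\mathbb T}}{(1+|\zeta|^2)\,|p'(\zeta)|}.$$
We have $\|p\|_{\mathbb T}\le\|a\|_1\le\sqrt{d+1}\,\|p\|_{\mathbb T}$, and the same holds for a factor $q$ of degree $n$. Therefore
$$\kappa_\varphi(p,\zeta)\le\kappa_h(p,\zeta),\qquad\kappa_h(q,\zeta)\le2\sqrt2\,n^{3/2}\,\kappa_\varphi(q,\zeta).$$
The map $x\mapsto1/x$ is an isometry that preserves $\varphi$, so these bounds also hold for $|\zeta|>1$. As $2\sqrt2\cdot22\,e^{2\sqrt2}<1100$, Lemma 3 gives the first inequality of Theorem 1.

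### 3.2 Optimality of the exponent

Let $n\ge2$, $d=m(n-1)+1$ and $p=x^d-\varepsilon^d$, with $\varepsilon\to0$. Up to constants depending on $d$, every root of $p$ has condition number $\varepsilon^{-m(n-1)}$. Among any $m$ factors, one has degree at least $n$, and its roots have condition number at least $\varepsilon^{-(n-1)}$, again up to such constants. This applies to both $\kappa_h$ and $\kappa_e$.

## 4 Elliptic case

For $\varphi=0$, (1) gives $\kappa_\varphi(p,\zeta)\le\kappa_e(p,\zeta)$ and $\kappa_e(q,\zeta)\le\sqrt2\,n\,\kappa_\varphi(q,\zeta)$. With Lemma 3, this completes the proof of Theorem 1. The rest of the section proves Theorems 2 and 3.

### 4.1 Bounds on $\Lambda$

Let $q$ be $K$-regular of degree $n$. Letting $z$ tend to a root $\zeta$ shows that $\zeta$ is simple and that
$$F'(\zeta)\ge\sqrt n\,\|F\|_\infty/K.\tag{4}$$
Hence $\kappa_e(q)\le K\sqrt{n+1}$ by (1).

*Remark.* The definition of $\kappa_e^{\mathbb C}$ in [9] asks that the value or the derivative be large at every point, and not only at the roots. Regular polynomials satisfy this too. Scale $q$ so that $\|F\|_\infty=1$, rotate the point to $0$, and let $\varepsilon=c/K$ be small. If no root is within distance $\varepsilon/\sqrt n$, then $|q(0)|\ge\varepsilon/K$. Otherwise there is a root $u_0$ with $|u_0|\le2\varepsilon/\sqrt n$ and $|q'(u_0)|\ge\sqrt n/(2K)$. Since $|q|\le e^{1/2}$ for $|u|\le1/\sqrt n$, Cauchy's inequality gives $|q''|\le Cn$ for $|u|\le1/(2\sqrt n)$, and so $|q'(0)|\ge\sqrt n/(4K)$. Thus $\kappa_e^{\mathbb C}(q)=O(K^2\sqrt n)$.

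We always have $\Lambda(p)\le d$, because a cap of radius $1$ is the whole sphere.

**Lemma 4.** *Let $L\ge1$, and assume that $F'(\zeta)\ge e^{-L}\sqrt d\,\|F\|_\infty$ for every root $\zeta$ of $p$. Then $\Lambda(p)\le21L$.*

*Proof.* Let $t=\sqrt{L/d}$. If $t>1/4$, then $\Lambda(p)\le d<16L$, so assume $t\le1/4$.

The mean of $\log\delta(\cdot,\zeta)$ on $D(\zeta,2t)$ is $\log(2t)-1/2$. Applying Lemma 1(b) to the other roots, we get
$$H(\zeta,2t)\le L-\log(2t\sqrt d)+\tfrac12+4L\le5L.$$
Let $z_0$ minimize $U_t$. If $\delta(z_0,X)>t$, then $U_t=\log F$ near $z_0$, and Lemma 1(c) on a small circle contradicts minimality. So $D(z_0,t)\subset D(\zeta,2t)$ for some root $\zeta$, and $H(z_0,t)\le20L$ by (2).

By Lemma 1(b), it follows that $U_t\ge\log\|F\|_\infty-20L$ everywhere. By Lemma 1(a), every circle of radius $t$ then contains a point where $h\le21L$. ∎

By (1), Lemma 4 gives $\Lambda(p)\le21\max(1,\log\kappa_e(p))$. By (4), it gives $\Lambda(q)\le21\log(eK)$ for every $K$-regular $q$. The converse part of Theorem 2 now follows from the next lemma.

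**Lemma 5.** *If $p=q_1\cdots q_m$, where the degrees are positive and differ by at most one and $\Lambda(q_a)\le\Lambda_0$ for all $a$, then $\Lambda(p)\le36m\Lambda_0$.*

*Proof.* Let $n_a=\deg q_a\ge d/(2m)$ and $t=\sqrt{2m\Lambda_0/d}$. If $t>1/4$, then $\Lambda(p)\le d<32m\Lambda_0$. Otherwise fix $z$, and write $h_a,H_a$ for the functions attached to $q_a$.

Since $t\ge\sqrt{\Lambda_0/n_a}$, the cap $D(z,t)$ contains a point $w$ with $h_a(w)\le\Lambda_0$. By (2), $H_a(z,t)\le4(\Lambda_0+4n_at^2)$. As $h\le\sum_ah_a$, we obtain $H(z,t)\le4m\Lambda_0+16dt^2=36m\Lambda_0$. ∎

### 4.2 The smoothed potential

Fix a smooth function $\psi$ such that $\psi(s)=1/2$ for $s\le1/4$, $\psi(s)=s$ for $s\ge1/2$, and $s\le\psi(s)\le1/2$ in between. For $\rho>0$, let
$$G_\rho(z,x)=\log\rho+\tfrac12\log\psi\bigl(\delta(z,x)^2/\rho^2\bigr),\qquad V_X(z)=\sum_{x\in X}G_\rho(z,x).$$
Then $\log\max(\delta,\rho/2)\le G_\rho\le\log\max(\delta,\rho)$, so that $U_{\rho/2}\le V_X\le U_\rho$. We write $\operatorname{osc}V=\max V-\min V$.

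**Lemma 6.** *Let $\rho\le1/16$.*

*(a) If $X$ is the multiset of roots of $p$ and $\rho=\sqrt{\Lambda(p)/d}$, then $\operatorname{osc}V_X\le31\,d\rho^2$.*

*(b) If $|X|=N\geq 1$ and $\operatorname{osc}V_X\le32N\rho^2$, then every point of $S$ is within $10\rho$ of $X$, and every cap of radius $\rho$ contains at most $52N\rho^2$ points of $X$.*

*Proof.* (a) Let $\Lambda=d\rho^2$. By Lemma 1(a), $V_X\le U_\rho\le\log\|F\|_\infty+\Lambda$. Given $z$, choose $w\in D(z,\rho)$ with $h(w)\le\Lambda$. Then (2) with $s=3\rho/2$ gives $H(z,\rho/2)\le9(\Lambda+9\Lambda/4)\le30\Lambda$. By Lemma 1(b), $V_X(z)\ge U_{\rho/2}(z)\ge\log\|F\|_\infty-30\Lambda$.

(b) If $\delta(z,X)>10\rho$, then $V_X=\log F_X$ on $D(z,9\rho)$. Lemma 1(c) then gives $\operatorname{osc}V_X\ge81N\rho^2/2$, a contradiction.

Now suppose that $D(z,\rho)$ contains $k$ points of $X$. Since $V_X\ge\log F_X$, the mean of $V_X$ on $\partial D(z,2\rho)$ is at least
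$$U_{2\rho}(z)-4N\rho^2\ge V_X(z)+k\log2-4N\rho^2.$$
Hence $k\le36N\rho^2/\log2\le52N\rho^2$. ∎

### 4.3 Colouring the roots

The first lemma is a standard form of the Beck–Fiala theorem [3, 7]. We recall its proof.

**Lemma 7.** *Let $v_1,\dots,v_J$ be random vectors in real $\ell^1$. Assume that each takes finitely many values, has mean $0$, and satisfies $\|v_k\|_1\le1$. Then one can choose a value of each $v_k$ so that $\|\sum_kv_k\|_\infty\le2$.*

*Proof.* Let $\lambda_{k,i}$ be the probability of the value $v_{k,i}$. We modify these numbers step by step. Call $(k,i)$ *floating* if $0<\lambda_{k,i}<1$. Call a coordinate $\omega$ *active* if the sum of $|v_{k,i}(\omega)|$ over the floating pairs exceeds $2$.

Suppose there are $f>0$ floating pairs. Then fewer than $f/2$ coordinates are active, and at most $f/2$ indices $k$ occur in a floating pair. So we can move the floating $\lambda_{k,i}$ along a line while preserving every sum $\sum_i\lambda_{k,i}$ and every active coordinate of $\sum\lambda_{k,i}v_{k,i}$. We move until one of them reaches $0$ or $1$, and repeat.

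A coordinate of $\sum\lambda_{k,i}v_{k,i}$ equals $0$ as long as it is active. Afterwards it changes by at most $2$. ∎

The point of the next lemma is that its bound does not depend on $\rho$ or on $J$.

**Lemma 8.** *For $1\le k\le J$, let $(\nu_{k,1},\dots,\nu_{k,M})$ be a random tuple of finitely supported real measures on $S$, taking finitely many values and having mean $0$. Assume that each $\nu_{k,\alpha}$ has total mass $0$, total variation at most $B$, and support of diameter at most $B\rho$. Then one can choose a value of each tuple so that, for all $z$ and $\alpha$,*
$$\Bigl|\sum_k\int G_\rho(z,x)\,d\nu_{k,\alpha}(x)\Bigr|\le CMB^2.$$

*Proof.* We construct countably many functions $\chi_\omega$ and coefficients $c_\omega(z)$ such that
$$G_\rho(z,x)=\text{const}+\sum_\omega c_\omega(z)\chi_\omega(x),\qquad\sum_\omega|c_\omega(z)|\le C,\qquad\sum_\omega|\chi_\omega(x)-\chi_\omega(x')|\le C\,\frac{\delta(x,x')}\rho.\tag{5}$$
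This suffices. Indeed, as the measures have mass $0$, the real and imaginary parts of $(\int\chi_\omega\,d\nu_{k,\alpha})_{\omega,\alpha}$ form a vector of $\ell^1$ norm at most $CMB^2$. We apply Lemma 7 to these vectors, after scaling, and then sum against the $c_\omega(z)$.

To prove (5), view $S$ in $\mathbb R^3$ and let $r_j=2^j\rho$. We have $G_{r_j}(z,x)-G_{r_{j+1}}(z,x)=g((z-x)/r_j)$, where
$$g(v)=\tfrac12\log\psi(|v|^2)-\tfrac12\log\psi(|v|^2/4)-\log2.$$
The function $g$ is smooth and vanishes for $|v|\ge2$. Once $r_j\ge2$, the kernel $G_{r_j}$ is constant on $S\times S$. So $G_\rho$ is a constant plus a finite sum of terms $g((z-x)/r_j)$ with $j\ge0$.

For $|v|_\infty\le4$, expand $g(v)=\sum_{\xi\in\mathbb Z^3}g_\xi e^{i\pi\xi\cdot v/4}$. The coefficients $g_\xi$ decrease faster than any power of $|\xi|$. Let $\eta$ be a smooth function supported in $[-1,1]^3$ with $\sum_{a\in\mathbb Z^3}\eta(\cdot-a)=1$. For $\omega=(j,a,\xi)$ with $g_\xi\ne0$, set
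$$\chi_\omega(x)=2^{j/2}|g_\xi|^{1/2}e^{-i\pi\xi\cdot x/(4r_j)}\,\eta(x/r_j-a),$$
$$c_\omega(z)=2^{-j/2}g_\xi|g_\xi|^{-1/2}e^{i\pi\xi\cdot z/(4r_j)}\,\mathbf 1_{|z/r_j-a|_\infty\le3}.$$
Suppose $\eta(x/r_j-a)\ne0$. If $|z/r_j-a|_\infty>3$, then $g((z-x)/r_j)=0$. Otherwise $|z-x|_\infty\le4r_j$ and the Fourier expansion applies. This proves the identity in (5).

For given $j$ and $z$, at most $7^3$ values of $a$ contribute to $\sum|c_\omega(z)|$. Hence this sum is at most $C\sum_j2^{-j/2}\sum_\xi|g_\xi|^{1/2}\le C$.

For given $j,x,x'$, at most $54$ values of $a$ contribute to the last sum in (5). Hence that sum is at most
$$C\sum_j\frac{2^{j/2}}{2^j\rho}\sum_\xi|g_\xi|^{1/2}(1+|\xi|)\,\delta(x,x')\le C\,\frac{\delta(x,x')}\rho.\qquad∎$$

**Lemma 9.** *For each integer $M\ge2$ there is a constant $E_M\ge1$ with the following property. Let $X$ be a multiset of $N\ge8M$ points such that every point of $S$ is within $10\rho$ of $X$. Suppose that $X$ is partitioned into groups, each with at most $M/2$ points and diameter at most $\rho$.*

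*Then $X$ has a partition $Y_1,\dots,Y_M$ into sets of size $\lfloor N/M\rfloor$ or $\lceil N/M\rceil$, each meeting every group at most once, such that*
$$\Bigl\|V_{Y_\alpha}-\frac{|Y_\alpha|}NV_X\Bigr\|_\infty\le E_M\qquad(1\le\alpha\le M).$$

*Proof.* *Blocks.* Join two groups when their distance is at most $20\rho$. This graph is connected, because $S$ is connected. By Sekanina's theorem [12], the vertices of a finite connected graph can be ordered so that consecutive ones are at graph distance at most $3$. Listing $X$ group by group in this order, consecutive points are within $64\rho$ of each other.

Cut the list into blocks $B_1,\dots,B_J$ that are unions of groups and have between $8M$ and $17M$ points. Let $\pi_k$ be the uniform probability measure on $B_k$. Fix admissible sizes $N_\alpha$ with sum $N$, and let $\theta_\alpha=N_\alpha/N$.

*Number of points of each colour in a block.* Let $s_k=|B_1|+\dots+|B_k|$. The vector $s_k\theta$ has integer sum $s_k$. It is therefore the mean of a random integer vector $T_k$ with sum $s_k$ and $|T_{k,\alpha}-s_k\theta_\alpha|<1$. In particular $T_0=0$ and $T_J=(N_\alpha)_\alpha$.

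Put $n_{k,\alpha}=T_{k,\alpha}-T_{k-1,\alpha}$. Summation by parts gives
$$\sum_{k=1}^Jn_{k,\alpha}\pi_k-\theta_\alpha\sum_{k=1}^J|B_k|\pi_k=\sum_{k=1}^{J-1}(T_{k,\alpha}-s_k\theta_\alpha)(\pi_k-\pi_{k+1}).$$
By Lemma 8, we can fix the $T_k$ so that the potential of this measure, for the kernel $G_\rho$, is bounded in terms of $M$ for every $\alpha$. We have $\sum_\alpha n_{k,\alpha}=|B_k|$ and $\sum_kn_{k,\alpha}=N_\alpha$. Moreover
$$\Bigl|\frac{n_{k,\alpha}}{|B_k|}-\frac1M\Bigr|\le\frac2{8M}+\frac1N\le\frac3{8M},$$
so that $0\le n_{k,\alpha}/|B_k|\le2/M$.

*Colouring a block.* Give each point of $B_k$ the colour $\alpha$ with weight $n_{k,\alpha}/|B_k|$. Each point has total weight $1$, and colour $\alpha$ has total weight $n_{k,\alpha}$. Each group has weight at most $1$ in each colour.

These are the constraints of a flow from the points, through the pairs (group, colour), to the colours. Flow polytopes with integer data have integer vertices. So the weights are the mean of a random colouring that uses colour $\alpha$ exactly $n_{k,\alpha}$ times and repeats no colour within a group.

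Let $\nu_{k,\alpha}$ be the counting measure of the points of colour $\alpha$ in $B_k$, minus $n_{k,\alpha}\pi_k$. A second application of Lemma 8 fixes the colourings so that the potential of $\sum_k\nu_{k,\alpha}$ is bounded in terms of $M$. Let $Y_\alpha$ be the set of points of colour $\alpha$. The two potentials add up to $V_{Y_\alpha}-\theta_\alpha V_X$. ∎

### 4.4 Regular factors

We now prove the first statement of Theorem 2. Define the absolute constants
$$E=E_2,\qquad Q=\lceil1664E\rceil,\qquad M=2Q.$$
Let $\Lambda=\Lambda(p)$ and $\rho=\sqrt{\Lambda/d}$. If $\rho^{-2}<16M$, then $d<16M\Lambda$, and we use the $d$ linear factors of $p$, which are $1$-regular. So assume that $\rho^{-2}\ge16M$.

*Halving.* Let $I\ge0$ be the largest integer with $2^I\le\max(1,\Lambda/(8E))$. Starting from the roots of $p$, we halve every set $I$ times, using Lemma 9 with two colours and groups of one point.

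After $j\le I$ rounds, each set has $\lfloor d/2^j\rfloor$ or $\lceil d/2^j\rceil$ points. Since $d/2^j\ge\rho^{-2}\ge16M$, this size is at least $8M$ and lies between $d/2^{j+1}$ and $d/2^{j-1}$. If $Y$ is a half of $X$, Lemma 9 gives
$$\frac{\operatorname{osc}V_Y}{|Y|}\le\frac{\operatorname{osc}V_X}{|X|}+\frac{2E}{|Y|}.$$
This ratio is initially at most $31\rho^2$, by Lemma 6(a). When $I\ge1$, its total increase is at most
$$\sum_{j=1}^I\frac{2E\,2^{j+1}}d\le\frac{8E\,2^I}d\le\rho^2.$$
By induction, Lemma 6(b) applies to every set that occurs, and it provides the covering hypothesis of Lemma 9 for the next round.

*Separation.* Let $X$ be one of the $2^I$ resulting sets, and let $N=|X|$. The choice of $I$ gives $1/2\le N\rho^2\le32E$. By Lemma 6(b), every cap of radius $\rho$ contains at most $Q$ points of $X$.

Join two points of $X$ when their distance is at most $\rho/Q$, and take the connected components as groups. A connected set of $Q+1$ points would lie in a cap of radius $\rho$. So each group has at most $Q=M/2$ points, and diameter at most $\rho$.

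Apply Lemma 9 with $M$ colours. Each resulting set $Y$, of size $n$, satisfies
$$\delta(y,y')>\rho/Q\quad(y\ne y'\in Y),\qquad n\rho^2\le32E,\qquad\operatorname{osc}V_Y\le1024E+2E_M.$$

*Regularity.* The quotient $F_Y(z)/e^{V_Y(z)}$ is the product of the numbers $\delta(z,y)e^{-G_\rho(z,y)}$ over the $y\in Y$ with $\delta(z,y)<\rho$. There are at most $Q$ such points, and each number lies between $\delta(z,y)/\rho$ and $1$. All points of $Y$ except the nearest one have $\delta(z,y)\ge\rho/(2Q)$. Therefore
$$(2Q)^{-Q}\min\bigl(1,\delta(z,Y)/\rho\bigr)\le F_Y(z)e^{-V_Y(z)}\le1.$$
Since $\operatorname{osc}V_Y\le C$ and $1/\rho\ge c\sqrt n$, the polynomial with roots $Y$ is $K_0$-regular for an absolute constant $K_0$.

There are $m=2^IM\le M\Lambda$ factors. Their degrees are $\lfloor d/m\rfloor$ or $\lceil d/m\rceil$, because $\lfloor\lfloor d/a\rfloor/b\rfloor=\lfloor d/(ab)\rfloor$, and likewise for ceilings. Together with Section 4.1, this proves Theorem 2. ∎

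### 4.5 Lower bound on the number of factors

We prove Theorem 3(a). By [4, Theorem 1.9 and Section 4.1], for every $N$ there is a set $Y$ of $N$ points, at mutual distances at least $s=c/\sqrt N$, such that for all $z$
$$\delta(z,Y)\le C/\sqrt N,\qquad c\,\gamma\sqrt N\,\delta(z,Y)\le F_Y(z)\le C\gamma\sqrt N\,\delta(z,Y),\qquad\gamma=e^{-N/2}.$$
We may assume $c\le1$ in the definition of $s$. Let $R=s/4$ and $r=R/100$, so that $NR^2\le1$.

For $y\in Y$, let $u_y$ be the complex coordinate after a rotation that sends $y$ to $0$. Replace $y$ by the cluster of the $L$ solutions of $u_y^L=r^L$. Let $X$ be the union of the clusters, and let $p$ have roots $X$.

*The condition number of $p$.* Up to a constant factor, which we drop,
$$F_X(z)=\prod_{y\in Y}\delta(z,y)^L\,\bigl|1-(r/u_y)^L\bigr|,\qquad|u_y|\ge\delta(z,y).$$
Let $y_0$ be the point of $Y$ nearest to $z$, and write $u=u_{y_0}$. The other points of $Y$ are at distance at least $s/2$ from $z$, and at most $Cj^2$ of them are within distance $js$. Since $L\ge3$, the product of their factors $|1-(r/u_y)^L|$ lies between $c$ and $C$. So $F_X(z)$ is within a factor $C^L$ of
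$$(\gamma\sqrt N)^L\,|u^L-r^L|\,(1+|u|^2)^{-L/2}.$$
It follows that $\|F_X\|_\infty\le C^L\gamma^L$, and that $F_X'(\zeta)\ge C^{-L}\gamma^L\sqrt N$ at every root. By (1), $\kappa_e(p)\le C^L\sqrt d$.

*The degree of a good factor.* Let $q$ be a factor of $p$ of degree $n$ with $\kappa_e(q)\le K\sqrt n$. From now on $F$ and $U_t$ refer to $q$. By (1), every root satisfies $F'(\zeta)\ge\sqrt n\,\|F\|_2/K$, where $\|\cdot\|_2$ is the norm of $L^2(\sigma)$.

Let $a=n/N$, and let $n_y$ be the number of roots of $q$ in the cluster of $y$. Call $y$ *heavy* if $n_y\ge a/2$. The heavy clusters contain at least $n/2$ roots of $q$.

Choose a root $\zeta$ of $q$ in a heavy cluster. For $R/2\le t\le R$ we have $t/(2r)>e^3$ and $nt^2\le a\le2n_y$. By Lemma 1(a), the mean of $\log F$ on $\partial D(\zeta,t)$ is at least
$$\log F'(\zeta)+\log(R/2)+3(n_y-1)-2n_y.$$
By convexity of the exponential, integrating over these circles gives
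$$\int_{D(\zeta,R)}F^2\,d\sigma\ge cR^4e^{2n_y}F'(\zeta)^2\ge cR^4\,nK^{-2}e^{2n_y}\|F\|_2^2.$$
The caps attached to different heavy clusters are disjoint, and $e^{2n_y}\ge n_ye^{a/2}$. Summing, we get
$$1\ge cR^4n^2K^{-2}e^{a/2}\ge c\,a^2e^{a/2}K^{-2}.$$
Hence $a\le C\log(2K)$. Every good factor thus has degree at most $CN\log(2K)$, and at least $cL/\log(2K)$ of them are needed. ∎

### 4.6 Random polynomials

We prove Theorem 3(b). Here $F(z)=|p(z)|(1+|z|^2)^{-d/2}$, without rescaling, and $d$ is large. For $z\in S$, let $b_k(z)$ be the coefficients of $p$ after a rotation that sends $z$ to $0$. For fixed $z$ they are again independent standard Gaussian variables, and $F(z)=|b_0(z)|$. Our estimates follow those used for hole probabilities by Sodin and Tsirelson [14].

*The maximum of $F$.* Let $s=\lceil\log d\rceil$. Lemma 1(b) with $t=d^{-1/2}$ gives $\|F\|_\infty^{2s}\le e^{2s}d\int F^{2s}d\sigma$. The integral has expectation $s!$. By Markov's inequality, $\|F\|_\infty\le10\sqrt s$ except with probability $(e^3/100)^s$. By (1), we also have $\|F\|_\infty\ge1/2$ with probability tending to $1$.

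*Upper bound.* Let $T=\lceil\sqrt{\log d}\,\rceil$. For $k\le T$ we have $\binom dk(T/d)^k\ge1$. Cauchy's inequality on the circle $|u|=\sqrt{T/d}$ therefore shows that
$$\max_{D(z,\sqrt{T/d})}F\ge e^{-T/2}\max_{k\le T}|b_k(z)|.$$
The last maximum is smaller than $e^{-T}$ with probability at most $e^{-2T^2}\le d^{-2}$. Take a union bound over a $d^{-1/2}$-net of $O(d)$ points. With probability tending to $1$, every cap of radius $2\sqrt{T/d}$ contains a point where $F\ge e^{-3T/2}$. Since $10\sqrt s\le e^T$, this gives $\Lambda(p)\le4T$.

*Lower bound.* Now let $T=\lfloor\sqrt{\log d}/40\rfloor$. Choose $\lfloor d^{1/4}\rfloor$ points $z_j$ at mutual distances at least $cd^{-1/8}$. Let $\mathcal E_j$ be the event that $|b_k(z_j)|\le e^{-4T}$ for all $k\le20T$. Its probability is at least $(e^{-8T}/2)^{20T+1}\ge d^{-1/8}$. If these events were independent, one of them would occur with probability tending to $1$.

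For $i\ne j$ and $k,l\le20T$, the covariance of $b_k(z_i)$ and $b_l(z_j)$ has the same modulus as the coefficient of $u^l$ in
$$\sqrt{\tbinom dk\big/\tbinom dl}\;(\alpha+\beta u)^{d-k}(\alpha'+\beta'u)^k.$$
Here $\alpha,\beta,\alpha',\beta'$ are the entries of a unitary matrix, and $|\alpha|^2=1-\delta(z_i,z_j)^2$. This modulus is at most $d^{20T}|\alpha|^{d-40T}\le\exp(-cd^{3/4})$.

The covariance matrix of all the $b_k(z_j)$ with $k\le20T$ thus differs from the identity by $o(1)$ in Frobenius norm. So their joint Gaussian law is within $o(1)$ of the product law in total variation. It follows that some $\mathcal E_j$ occurs with probability tending to $1$.

Also with probability tending to $1$, $|b_k(z_j)|\le\log d$ for all $j$ and $k$. On $D(z_j,\sqrt{T/d})$ we have $|u|^2\le2T/d$. Hence, when $\mathcal E_j$ occurs,
$$F\le\sum_k|b_k(z_j)|\frac{(2T)^{k/2}}{\sqrt{k!}}\le e^{-4T}\sqrt{20T+1}\,e^{T}+\log d\sum_{k>20T}e^{-k/2}\le e^{-2T}$$
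on this cap. As $\|F\|_\infty\ge1/2$, we conclude that $\Lambda(p)>T$. ∎

## 5 Extensions and open questions

### 5.1 Other norms and real factors

Algorithm 1 does not depend on the norm. By Lemma 3, its output is good for all Lipschitz weights simultaneously.

Complex factors are necessary, even when $p$ is real. Any real factorization of $(x^2+\varepsilon^2)(x^2-1)$ keeps the roots $\pm i\varepsilon$ together, so their condition number remains of order $1/\varepsilon$. We do not know whether conjugate pairs close to the real axis are the only obstruction.

### 5.2 The loss in Theorem 1

We did not optimize the powers of $n$. In the elliptic case, it is natural to ask whether
$$\kappa_e(q)/\sqrt n\le C\bigl(\kappa_e(p)/\sqrt d\bigr)^{1/m}$$
can be achieved for every $m$. Theorem 2 gives factors with $\kappa_e(q)=O(\sqrt n)$ only for a suitable $m$ of order $\Lambda(p)$. We also leave open the hyperbolic analogue of Theorem 2. There, the regular spacing of the roots on the sphere has to be replaced by a condition that accounts for roots at many different distances from the unit circle.

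### 5.3 Computing the factors

Both constructions start from the roots, so they do not by themselves give a root-finding method. The algorithms of [9, 10] compute the roots of a well-conditioned polynomial in time quasi-linear in $d$. It would be interesting to compute the partitions of Theorems 1 and 2 within the same time, and to see whether they improve the precision needed by methods based on recursive splitting [11].
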